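# One Chord at a Time: A Simpler Proof of Privacy-Audit Transfer in Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Queries issued to audit Machine Unlearning (MU) can reveal which samples a model retains. Tang, Joshi, and Kundu quantify this in their Geometric Privacy-Audit Transfer theorem, which gives an exact formula for membership distinguishability and two lower bounds in terms of audit accuracy. Their proof quotes the total variation formula for multivariate Gaussians and ends with a case analysis based on concavity. In this paper, we prove the full theorem from one elementary fact: an interval of length $L$, moved by $d$, uncovers length $\min\{d,L\}$. All three conclusions follow by integrating a single chain of inequalities between such minima. The Gaussian formula is proved along the way, with no likelihood ratio, concavity, or case analysis. The same argument covers every noise density that is a non-increasing function of the Euclidean norm.

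## 1 Introduction

*Machine Unlearning* (MU) [2] removes the influence of designated samples from a trained model. Since a model owner may skip this work and still claim to have done it [3], the result must be audited. A *behavioral* auditor does so by querying the model, and the responses also depend on samples that were never meant to be removed.

Tang et al. in [1, Theorem 3.1] show that audit accuracy forces leakage on these retained samples, at a rate set by an alignment coefficient. Their proof, the only earlier one known to us, is short but rests on two separate analytic inputs. One is the total variation distance between equal-covariance Gaussians. The other is the concavity of the normal distribution function on $[0,\infty)$.

In this paper, we replace both inputs with one observation:

> Cut the solid under the noise density into parallel chords. A signal of size $d$ gains exactly $\min\{d,L\}$ of distinguishability from a chord of length $L$. Privacy-audit transfer holds on each chord separately, and therefore holds in total.

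Sec. 3.2 contains the complete proof. Beyond the definitions, it uses only the theorems of Pythagoras and Fubini.

## 2 Related Works

### 2.1 Auditing Machine Unlearning

Thudi et al. in [3] argue that unlearning needs auditable definitions. Sarmasarkar et al. in [4] use membership inference to test claimed unlearning guarantees, while Fu et al. in [5] study membership inference beyond the forgotten set. Tang et al. in [1] relate audit accuracy to retained-set leakage, and we adopt their formulation.

Let $D_u$ be the unlearned set, $D_r$ the retained set, and $z^*$ a target sample. For distributions $P,P'$ with densities $\rho,\rho'$, the total variation distance is

$$\mathsf{TV}(P,P'):=\int[\rho-\rho']_+,\qquad [a]_+:=\max\{a,0\}.$$

**Definition 1 (Endpoints [1]).** The *compliance pair* $(\theta_u^{\mathrm h},\theta_u^{\mathrm d})$ consists of an honestly and a dishonestly unlearned model. The *curiosity pair* $(\theta_u^{\mathrm{mem}},\theta_u^{\mathrm{non}})$ consists of unlearned models with $z^*\in D_r$ and $z^*\notin D_r$. Their audit transcripts have distributions $P^{\mathrm h},P^{\mathrm d},P^{\mathrm{mem}},P^{\mathrm{non}}$.

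**Definition 2 (Accountability [1]).** An audit protocol is *$(\alpha,\alpha',\beta)$-accountable* if it has the following properties:

- **Soundness:** its verifier accepts with probability at most $\alpha$ under $P^{\mathrm d}$.
- **Completeness:** its verifier rejects with probability at most $\alpha'$ under $P^{\mathrm h}$.
- **Privacy:** $\beta(z^*):=\mathsf{TV}(P^{\mathrm{mem}},P^{\mathrm{non}})\le\beta$.

Write $e:=\alpha+\alpha'$. If the verifier, possibly randomized, accepts a transcript $\tau$ with probability $V(\tau)\in[0,1]$, then

$$1-e\le\int V\,(\rho^{\mathrm h}-\rho^{\mathrm d})\le\mathsf{TV}(P^{\mathrm h},P^{\mathrm d}).\tag{1}$$

### 2.2 Translates, Layers, and Chords

The slicing we use is classical, and three lines of work are close to it:

(i) **Chords.** Matheron in [6, p. 86] relates the overlap of a convex body and its translate to the lengths of the chords parallel to the translation.

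(ii) **Layers.** Khintchine in [7] represents unimodal distributions as mixtures of uniform ones. Wilson in [8, Sec. 2.4] cuts the region under a Gaussian or other unimodal density into horizontal layers to couple its translates.

(iii) **Central intervals.** For symmetric decreasing noise on the line, Geng et al. in [9, Theorem 1] express the distinguishability of a shift as the mass of a central interval. They do so by identifying an optimal half-line test.

We claim neither the slicing nor the Gaussian formula as new. Our contribution is to carry out the privacy-audit comparison on the chords, before integrating. No result of these works is assumed below.

## 3 Behavioral Auditing, Chord by Chord

### 3.1 Threat Model

**Goals.** The auditor must tell the two compliance endpoints apart. Being honest-but-curious, it also tries to tell the two curiosity endpoints apart using the same queries.

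**Access.** The auditor sees noisy responses to $T$ queries. The architecture and the (un-)learning algorithms are arbitrary.

**Assumption 3 (Fixed Queries and Gaussian Noise [1]).** The queries $Q=(x_1,\dots,x_T)$ are fixed in advance. A model $\vartheta$ with prediction function $f_\vartheta$ produces the transcript

$$\tau=F_Q(\vartheta)+\xi,\qquad F_Q(\vartheta):=(f_\vartheta(x_1),\dots,f_\vartheta(x_T))\in\mathbb R^T,$$

in which $\xi\sim\mathcal N(0,\sigma^2I_T)$ and $\sigma>0$. We omit the fixed queries from $\tau$.

Throughout, $w$ is the density of $\xi$, $\Phi$ is the standard normal distribution function, and $\|\cdot\|$ is the Euclidean norm.

### 3.2 From Compliance to Curiosity

**Definition 4 (Signals and Alignment [1]).** The compliance and curiosity vectors are

$$c:=F_Q(\theta_u^{\mathrm h})-F_Q(\theta_u^{\mathrm d}),\qquad p:=F_Q(\theta_u^{\mathrm{mem}})-F_Q(\theta_u^{\mathrm{non}}).\tag{2}$$

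For $c\ne0$, the alignment coefficient and orthogonal component are

$$\gamma:=\frac{|\langle p,c\rangle|}{\|c\|^2},\qquad p^\perp:=p-\frac{\langle p,c\rangle}{\|c\|^2}\,c.\tag{3}$$

These are $c_Q$, $p_Q(z^*)$, $\gamma_Q(z^*)$, and $p_Q^\perp$ in [1].

**Theorem 3.1 (Geometric Privacy-Audit Transfer, Tang et al. [1]).** *Consider an $(\alpha,\alpha',\beta)$-accountable protocol under Assumption 3, with $c\neq0$ and $e\le1$. Put $q_e:=\Phi^{-1}(1-e/2)$. Then*

$$\beta(z^*)=2\Phi\!\left(\frac{\sqrt{\gamma^2\|c\|^2+\|p^\perp\|^2}}{2\sigma}\right)-1,\tag{4}$$

$$\beta(z^*)\ge2\Phi(\gamma q_e)-1,\tag{5}$$

$$\beta(z^*)\ge\min\{\gamma,1\}(1-e).\tag{6}$$

*Proof.* Let $K:=\{(u,y)\in\mathbb R^T\times\mathbb R:0<y<w(u)\}$ be the solid under the noise density. Since $w(u)$ is a non-increasing function of $\|u\|$, each line parallel to the $u_1$-axis meets $K$ in a possibly empty interval centered at $u_1=0$. Call this interval a *chord*, and let $L=L(u_2,\dots,u_T,y)$ be its length. Integrals involving $L$ are taken over these $T$ variables.

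Take two translates of the noise distribution whose centers are $d\ge0$ apart. As $w$ is radial, a rigid motion lets us place the centers at $0$ and $v=(d,0,\dots,0)$. Their total variation distance $\int[w(u)-w(u-v)]_+\,du$ is the volume that $K$ uncovers when moved by $(v,0)$. Each chord uncovers length $\min\{d,L\}$, which is also the length of its part in the slab $|u_1|\le d/2$. By Fubini,

$$\mathsf{TV}=\int\min\{d,L\}=\Pr\big[|\xi_1|\le d/2\big]=2\Phi\!\left(\frac d{2\sigma}\right)-1.\tag{7}$$

Eq. 1 now reads $1-e\le2\Phi(\|c\|/(2\sigma))-1$, so $d_e:=2\sigma q_e$ lies in $[0,\|c\|]$. By Pythagoras, $\|p\|^2=\gamma^2\|c\|^2+\|p^\perp\|^2\ge(\gamma d_e)^2$. Hence, on every chord,

$$\boxed{\ \min\{\|p\|,L\}\ \ge\ \min\{\gamma d_e,L\}\ \ge\ \min\{\gamma,1\}\min\{d_e,L\}\ }\tag{8}$$

where the second inequality holds because the last product is at most $\gamma d_e$ and at most $L$. By Eq. 7, the three terms of Eq. 8 integrate to the right-hand sides of Eq. 4, 5, and 6, in that order, and the first integral is $\beta(z^*)$. ∎

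**Remark 3.2 (Boundary Values).** The proof includes $p=0$, $\gamma=0$, and $e=1$. It also shows that $q_e$ is finite, so $e=0$ cannot occur under Assumption 3.

### 3.3 Transfer from Approximate Geometry

The same chain gives the certified form of the theorem, in which the two signals are known only approximately.

**Corollary 3.3 (Certified Transfer [1, Lemma 3.3]).** *In the setting of Theorem 3.1, suppose that $\|c-\tilde c\|\le\varepsilon_c$, $\|p-\tilde p\|\le\varepsilon_p$, and $\tilde c\ne0$. Put $\lambda:=|\langle\tilde p,\tilde c\rangle|/\|\tilde c\|^2$ and $U:=\lambda\varepsilon_c+\varepsilon_p$. Then*

$$\beta(z^*)\ge2\Phi\!\left(\Big[\lambda q_e-\frac U{2\sigma}\Big]_+\right)-1\ge\left[\min\{\lambda,1\}(1-e)-\frac U{\sigma\sqrt{2\pi}}\right]_+.$$

*Proof.* As in [1], the triangle and Cauchy–Schwarz inequalities give

$$\|p\|\ge\lambda\|\tilde c\|-\varepsilon_p\ge\lambda\|c\|-U\ge\lambda d_e-U.$$

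Since $\min\{a+b,L\}\le\min\{a,L\}+\min\{b,L\}$ for $a,b\ge0$, every chord satisfies

$$\min\{\|p\|,L\}\ge\min\{[\lambda d_e-U]_+,L\}\ge\min\{\lambda,1\}\min\{d_e,L\}-\min\{U,L\}.$$

Integrate using Eq. 7. The subtracted term becomes $\Pr[|\xi_1|\le U/2]$, which is at most $U/(\sigma\sqrt{2\pi})$ because the density of $\xi_1$ is at most $1/(\sigma\sqrt{2\pi})$. The middle integral is nonnegative, which gives the outer positive part. ∎

## 4 Evaluation

We evaluate the proof against that of [1] by what a reader has to supply or check.

| Step | Tang et al. [1] | Sec. 3.2 |
|---|---|---|
| Gaussian total variation formula | Quoted without proof | Proved by measuring an interval |
| Linear bound, $\gamma\le1$ | Concavity of $2\Phi-1$ | Second inequality of Eq. 8 |
| Linear bound, $\gamma\ge1$ | Separate case, by monotonicity | The same inequality |
| The three conclusions | Three successive arguments | One integration |

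The first row cannot be avoided: when $p=c$, Eq. 4 *is* the Gaussian formula, so every self-contained proof must establish it. The usual derivation compares the two densities, identifies the optimal test as a half-space, and computes its probability under each distribution. Concavity then remains a separate step. In Eq. 7, the one expression $\min\{d,L\}$ does both jobs, and the formula for the Gaussian density is never manipulated.

Three one-line steps are shared with [1]: the testing inequality (Eq. 1), its restatement as $2\sigma q_e\le\|c\|$, and the use of Pythagoras.

## 5 Discussion and Future Work

### 5.1 From Gaussian to Radial Noise

In Sec. 3.2, $\Phi$ serves only as the distribution function of $\xi_1/\sigma$. The linear bound does not need it at all.

**Corollary 5.1 (Radial Noise).** *Replace the noise in Assumption 3 by any $\xi$ whose density is a non-increasing function of the Euclidean norm. For an $(\alpha,\alpha',\beta)$-accountable protocol with $c\ne0$,*

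$$\beta(z^*)=\Pr\big[|\xi_1|\le\|p\|/2\big]\ge\min\{\gamma,1\}(1-e).$$

*Proof.* The first two equalities of Eq. 7 use only this hypothesis. Eq. 8 holds with $\|c\|$ in place of $d_e$, and integrates to $\beta(z^*)\ge\min\{\gamma,1\}\,\mathsf{TV}(P^{\mathrm h},P^{\mathrm d})$. Now apply Eq. 1. ∎

This includes uniform noise on a ball and spherical Student noise, with no moment condition.

### 5.2 Sub-Gaussian Noise Is Not Enough

Tang et al. leave sub-Gaussian noise outside their analysis. That condition alone does not imply Eq. 6.

Let $T=2$ and let $\xi$ be uniform on $[-\tfrac12,\tfrac12]^2$, so its coordinates are independent, symmetric, and bounded. Take $c=(\tfrac12,\tfrac18)$ and $p=(\tfrac12,0)$, which gives $\gamma=\tfrac{16}{17}$. The verifier that accepts exactly outside the support of $P^{\mathrm d}$ has $\alpha=0$ and $\alpha'=\tfrac12\cdot\tfrac78=\tfrac7{16}$. Therefore

$$\beta(z^*)=\tfrac12<\tfrac9{17}=\min\{\gamma,1\}(1-e).$$

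The proof fails here because the chord lengths of a square depend on direction. Finding an alignment coefficient suited to such noise is a natural next question.

## 6 Conclusion

**Contributions.** We have proved all three conclusions of the transfer theorem of Tang et al., with the same hypotheses and constants, by integrating Eq. 8. The argument also yields their certified bounds and extends the linear bound to radially non-increasing noise.

**Limitations.** The theorem is due to Tang et al., and their proof is already brief once its analytic inputs are granted. Our simplification lies in removing those inputs and the case split. As in [1], the queries and endpoints are fixed, and adaptive audits are not treated.
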